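# The exact order of magnitude of U-statistics with sample size dependent kernels: a characterization for every degree without moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variances in the H-decomposition bound the order in probability of a U-statistic, but the bound can be far too large, or infinite, when the kernel depends on the sample size. For IID observations and any real symmetric kernel, we show that the bound becomes exact once the kernel may be changed on sets that the sample is unlikely to visit. The result is a two-sided inequality, valid for every sample size $n$ and degree $k\le n$, with no moment, sign or degeneracy condition. Its two sides differ by at most $C^k$ for a universal $C$, and exponential growth in $k$ is unavoidable. For fixed $k$ it gives necessary and sufficient conditions for any $O_p$ or $o_p$ rate under any centering. We apply it to moments of order $0<p<2$ and to a third degree term of a nonparametric $R^2$ statistic whose regressor has polynomial tails.

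**Keywords and phrases:** U-statistics, H-decomposition, order in probability, truncation, nonparametric testing.

**JEL Classifications:** C12, C14. **AMS-MS Classification:** 60E15, 62G10, 62G20.

## 1 Introduction

Kernel based estimators and test statistics are usually analyzed by splitting them into U-statistics and finding the order of each piece (Powell et al. (1989), Zheng (1996)). Through the bandwidth, the kernels of these pieces depend on the sample size $n$. For a U-statistic $u_n$ of fixed degree $k$ with a square integrable kernel, Theorem 1 of Yao and Martins-Filho (2013) gives

$$u_n-E(u_n)=O_p\Big(\big(\textstyle\sum_{j=1}^k n^{-j}\sigma_{jn}^2\big)^{1/2}\Big),\tag{1}$$

where $\sigma^2_{jn}$ is the variance of the conditional expectation of the kernel given $j$ arguments.

This need not be the true order, even for bounded kernels. Take the kernel $h_n^{-1}1\{|x_1-x_2|\le h_n\}\epsilon_1\epsilon_2$, with $x_i$ uniform on $[0,1]$, independent random signs $\epsilon_i$ and $h_n=n^{-4}$. Then (1) reads $u_n=O_p(n)$, although $P(u_n=0)\to1$. With inverse density weights the right side of (1) can be infinite (see section 3.2). Sharper variance inequalities, such as those of Nikoo et al. (2026), cannot help in these cases, because the variance itself has the wrong order.

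Two-sided results exist under various restrictions. Giné and Zinn (1994) characterize the rate $n^{-k/2}$ for a kernel that does not depend on $n$. Zhang (1999) and Latała and Zinn (2000) obtain exact conditions for strong laws in every degree, for nonnegative kernels or kernels multiplied by random signs. Kallenberg and Szulga (1989) give related criteria for multiple Poisson integrals. The moment bounds of Giné et al. (2000) require, for moments of order below one, a kernel that is nonnegative or symmetrically distributed in each argument. These restrictions remove the need to find the centering terms that truncation creates at every lower degree.

The closest results are those of Klass and Nowicki (2000) and Rzeszut (2019). Klass and Nowicki determine the order of $E\Phi(u_n)$ for arbitrary kernels and functions $\Phi$ of moderate growth, but only for $k=2$. Rzeszut treats completely degenerate kernels of any degree. He characterizes their $L^p$ norms for $1\le p\le2$ and shows that splitting such a statistic into an $L^1$ part and an $L^2$ part can be done within the class of U-statistics. This requires integrability. Both papers allow the kernel to vary with the indices, which we do not.

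In this paper we prove a converse of (1) for arbitrary symmetric kernels of arbitrary degree. Truncation of the statistic can always be replaced by a modification of its kernel, at the cost of a factor $C^k$. To our knowledge, no such result was available for general kernels with $k\geq 3$, even with unspecified constants. The exponential form of the constant is optimal, which matters when the degree grows with $n$, as in subsampled ensembles (Peng et al. (2022)). Section 2 states the result, section 3 gives applications and section 4 concludes. The proofs of the theorem, its corollary and Proposition 1 are in the Appendix.

## 2 The exact order of magnitude of U-statistics

Let $Z_1,Z_2,\dots$ be IID with law $\mu$ on a measurable space $\mathcal Z$, and let $1\le k\le n$. A *kernel* is a symmetric measurable function $\psi:\mathcal Z^k\to\mathbb R$. Its U-statistic is

$$U_n(\psi)=\binom nk^{-1}\sum_{i_1<\dots<i_k}\psi(Z_{i_1},\dots,Z_{i_k}).$$

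We study $u_n=U_n(\phi_n)$, where $\phi_n$, $\mu$ and $k$ may all depend on $n$.

For a square integrable kernel $\psi$, put $\theta(\psi)=E(\psi)$ and $\sigma_j^2(\psi)=Var(E(\psi|Z_1,\dots,Z_j))$. By Hoeffding (1948), the mean squared distance of $U_n(\psi)$ from $b\in\mathbb R$ is

$$S_n^2(\psi,b)=(\theta(\psi)-b)^2+\binom nk^{-1}\sum_{j=1}^k\binom kj\binom{n-k}{k-j}\sigma_j^2(\psi).\tag{2}$$

We also need the cost of changing a kernel. Say that symmetric measurable sets $B_j\subset\mathcal Z^j$, $j=1,\dots,k$, *cover* the change from $\phi$ to $\psi$ if every $z\in\mathcal Z^k$ with $\phi(z)\ne\psi(z)$ has a subvector in some $B_j$. Define

$$\rho_n(\phi,\psi)=\min\Big\{1,\ \inf\sum_{j=1}^k\binom nj\mu^j(B_j)\Big\},$$

where the infimum is over all covers. The sum is the expected number of subsamples that fall in the cover, so

$$P(U_n(\phi)\ne U_n(\psi))\le\rho_n(\phi,\psi).\tag{3}$$

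Finally, for $t>0$ let

$$\Psi_n(b,t)=\inf_\psi\big\{\rho_n(\phi_n,\psi)+t^{-2}S_n^2(\psi,b)\big\},$$

the infimum being over square integrable kernels. Only integrals over at most $k$ variables enter $\Psi_n$.

**Theorem 1.** *There is a universal constant $C$ such that (a) and (b) hold for all $1\le k\le n$, every law $\mu$, every kernel $\phi_n$, and all $b\in\mathbb R$ and $t>0$.*

*(a) There is a square integrable kernel $\psi$ with*

$$\rho_n(\phi_n,\psi)\le C^kP(|u_n-b|>t),\qquad S_n^2(\psi,b)\le C^kE\big((u_n-b)^21\{|u_n-b|\le t\}\big).$$

*(b) We have*

$$C^{-k}\,\Psi_n(b,t)\le E\min\Big\{1,\frac{(u_n-b)^2}{t^2}\Big\}\le\Psi_n(b,t).$$

*(c) The factor $C^k$ cannot be replaced by $e^{o(k)}$. For every even $k$ and $n\ge k^2$ there are a law $\mu$, a bounded kernel and $t>0$ with $\Psi_n(0,t)=1$ and $E\min\{1,u_n^2/t^2\}\le\sqrt2\cdot3^{-k/4}$.*

Part (a) restores the H-decomposition when no moments exist. Outside an event of probability at most $C^kP(|u_n-b|>t)$, the difference $u_n-b$ equals a constant plus $k$ orthogonal, completely degenerate U-statistics. The second moments of these $k+1$ terms sum to at most $C^kt^2$.

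**Corollary 1.** *Let $k$ be fixed, $a_n>0$ and $b_n\in\mathbb R$, and write*

$$r_n^2(\psi)=(\theta(\psi)-b_n)^2+\sum_{j=1}^kn^{-j}\sigma_j^2(\psi).$$

*(i) $u_n-b_n=O_p(a_n)$ if and only if, for every $\eta>0$, there are square integrable kernels $\psi_n$ with $\limsup\rho_n(\phi_n,\psi_n)\le\eta$ and $r_n(\psi_n)=O(a_n)$.*

*(ii) $u_n-b_n=o_p(a_n)$ if and only if there are square integrable kernels $\psi_n$ with $\rho_n(\phi_n,\psi_n)\to0$ and $r_n(\psi_n)=o(a_n)$.*

*Both statements also hold along subsequences.*

The bound (1) is the sufficiency half of (i) with $\psi_n=\phi_n$. The necessity half says that every true $O_p$ statement about $u_n$ can be proved by modifying the kernel and then applying (1).

Theorem 1 also covers growing degrees. If $k=o(\log n)$, the two sides of (b) differ by a factor $n^{o(1)}$. By (c), this can fail when $k$ is of order $\log n$.

## 3 Applications: moments and nonparametric test statistics

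### 3.1 Previous literature

We first consider low order moments. For $0<p<2$,

$$|x|^p=c_p\int_0^\infty t^{p-1}\min\{1,x^2/t^2\}\,dt,\qquad c_p=\frac{p(2-p)}2.$$

Hence Theorem 1(b) gives

$$C^{-k}c_p\int_0^\infty t^{p-1}\Psi_n(b,t)\,dt\le E|u_n-b|^p\le c_p\int_0^\infty t^{p-1}\Psi_n(b,t)\,dt.$$

For IID data and symmetric kernels, this is a two-sided moment bound without the sign and degeneracy conditions of Giné et al. (2000) and Rzeszut (2019). It includes $p<1$, and the ratio of the two sides does not depend on $p$.

Second, we recover the theorem of Giné and Zinn (1994). Let $\phi$, $\mu$ and $k$ be fixed and suppose $u_n=O_p(n^{-k/2})$. Corollary 1(i) with $\eta=1/2$ gives kernels $\psi_n$ with $\theta(\psi_n)\to0$ and $\sigma_j^2(\psi_n)=O(n^{j-k})$. Since $\binom kj\le\frac kn\binom nj$, we have $\mu^k(\phi\ne\psi_n)\le k/n$ for large $n$. Thus $\psi_n$ is bounded in $L^2$ and converges to $\phi$ in probability. It follows that $E(\phi^2)<\infty$ and that $\psi_n\to\phi$ in $L^1$. Therefore $E(\phi|Z_1,\dots,Z_{k-1})=0$ almost surely.

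### 3.2 A nonparametric $R^2$ statistic with an unbounded regressor

The $R^2$ test of Yao and Martins-Filho (2013) contains a term $I_{4n}=(\frac13+o(1))u_n$. Here $u_n$ has degree three, $z_i=(x_i,\epsilon_i)$, and

$$\phi_n=g_n(z_1,z_2,z_3)+g_n(z_2,z_1,z_3)+g_n(z_3,z_1,z_2),$$

$$g_n(z_1,z_2,z_3)=\frac{\epsilon_2\epsilon_3}{h_n^2f^2(x_1)}K\Big(\frac{x_2-x_1}{h_n}\Big)K\Big(\frac{x_3-x_1}{h_n}\Big).$$

They assume that the regressor density $f$ is bounded away from zero on a compact set, and obtain the order $(n^2h_n)^{-1/2}$. When $f$ has polynomial tails, $E(\phi_n^2)=\infty$ and (1) gives no information. Below, $\lesssim$ and $\asymp$ denote inequality and equality up to positive constant factors.

**Proposition 1.** *Let $f(x)\asymp(1+|x|)^{-\gamma}$ on $\mathbb R$ with $\gamma>1$. Let $\epsilon_i$ be independent of $x_i$, with a fixed law of mean zero and variance one. Let $K$ be a bounded density supported in $[-1,1]$, and let $0<h_n\le1$ and $nh_n\to\infty$. Put*

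$$a_n=(n^3h_n^2)^{-\frac{\gamma-1}{3\gamma-1}}.$$

*Then $u_n=O_p(a_n)$, and there are no constants $b_n$ such that $u_n-b_n=o_p(a_n)$ along a subsequence. Moreover, $nh_n^{1/2}a_n\to\infty$.*

Thus, for every tail index $\gamma$, no centering makes $nh_n^{1/2}I_{4n}$ bounded in probability.

## 4 Summary and conclusion

For IID observations and a symmetric kernel, the order in probability of a U-statistic is determined by the conditional variances of a suitably modified kernel. The comparison holds in finite samples with a factor $C^k$, and exponential growth is necessary. We have not determined the best $C$. The quantity $\Psi_n$ is an infimum rather than a closed formula. The proof of Proposition 1 shows how to bound it from both sides in a concrete problem.

## Appendix

Write $[n]=\{1,\dots,n\}$ and $V=(Z_1,\dots,Z_n)$. The $L^2$ norm is $\|\cdot\|$, and $C$ denotes universal constants that may change from line to line. Conditional probabilities given some of the observations are defined by integrating out the others, so they are defined at every point. We write $u=u_n$, and $u_I$ for the same statistic computed from $(Z_i)_{i\in I}$, $|I|=n$.

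The plan is to multiply $u$ by a smooth cutoff and to expand the product to order $k$ around an independent sample. The expansion is the anchored decomposition, whose mean squared error under a random anchor was studied by Rahman (2014). Reading a cover off an auxiliary random sample is in the spirit of Park and Pham (2024). The main work is to build a cutoff that equals one exactly on most samples and costs only $C^k$.

We use one external result, hypercontractivity for subsets of fixed size. It follows from the logarithmic Sobolev inequality of Lee and Yau (1998) and from Diaconis and Saloff-Coste (1996); see Filmus and Ihringer (2018, section 2).

**(H)** *There is a universal $c_0$ with the following property. Let $m=n+d$ with $d\geq 1$, and let $I$ be a uniformly distributed $n$-subset of $[m]$. Suppose $v(I)$ has degree at most $k$, that is, it is a linear combination of the indicators $1\{S\subset I\}$ with $|S|\le k$. Then*

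$$(E|v(I)|^4)^{1/2}\le\big(m^2/(nd)\big)^{c_0k}E|v(I)|^2.$$

By Minkowski's inequality applied to coordinates, (H) also holds for $v$ with values in a Hilbert space.

Let $E_i$ integrate out the $i$th coordinate, and put $E_S=\prod_{i\in S}E_i$ and $\Delta_S=\prod_{i\in S}(1-E_i)$. A complex valued $F\in L^2(\mu^n)$ has orthogonal Hoeffding components $F_J=\Delta_JE_{[n]\setminus J}F$. For $r\ge0$ and $z>0$ define

$$[F]_r^2=\sum_{|R|=r}\|\Delta_RF\|^2=\sum_J\binom{|J|}r\|F_J\|^2,\qquad N_z(F)=\sum_{r\ge0}[F]_r\frac{z^r}{r!}.$$

In particular, $[F]_0=\|F\|$ and $[F]_r\le r!z^{-r}N_z(F)$.

**Lemma 1.** *Let $W$ consist of $d$ further observations, $1\le d\le n$, and let $\beta\ge n/d$. Let $G$ be an event determined by $(V,W)$ and invariant under permutations of these $n+d$ observations. Put $p=P(G|V)$. For $F\in L^2(\mu^n)$, $z>0$ and $\lambda\in\mathbb R$,*

*(a) $N_z(pF)\le e^{\beta z}N_z(F)$ and $N_z(e^{\mathrm i\lambda p}F)\le\exp\{|\lambda|(e^{\beta z}-1)\}N_z(F)$;*

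*(b) if $u1_G\in L^2$, then $N_z(up)\le(4\beta)^{c_0k}e^{2\beta z}\|u1_G\|$.*

*Proof.* (a) Let $S\subset[n]$ with $|S|=s$, and fix the coordinates of $V$ outside $S$. Then $1_G$ is a symmetric function of $d+s$ variables. Its $\binom{d+s}s$ Hoeffding components of order $s$ have equal norms, and $\Delta_Sp$ is one of them. Hence, pointwise,

$$E_S|\Delta_Sp|^2\le\binom{d+s}s^{-1}.\tag{4}$$

In one coordinate, $Fp=(\Delta_iF)p+(E_iF)(\Delta_ip)+(E_iF)(E_ip)$, and $\Delta_i$ annihilates the last term. Applying this to each $i\in R$ gives

$$\Delta_R(pF)=\Delta_R\sum_{S\subset R}(\Delta_{R\setminus S}E_SF)(\Delta_Sp).$$

The first factor in each summand does not depend on the coordinates in $S$. By (4), the summand has norm at most $\binom{d+s}s^{-1/2}\|\Delta_{R\setminus S}F\|$. We now use Minkowski's inequality over $s$, the Cauchy–Schwarz inequality over $S$, and $\binom ns\le\beta^s\binom{d+s}s$. This yields

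$$[pF]_r\le\sum_{s=0}^r\Big(\binom rs\binom ns\Big/\binom{d+s}s\Big)^{1/2}[F]_{r-s}\le\sum_{s=0}^r\binom rs\beta^s[F]_{r-s}.$$

Multiplying by $z^r/r!$ and summing proves the first bound.

The same argument applies to the multiplier $1+\mathrm i\lambda p/l$, with the term $s=0$ bounded by its supremum norm. This multiplier increases $N_z$ by a factor of at most $(1+\lambda^2/l^2)^{1/2}+|\lambda|(e^{\beta z}-1)/l$. Apply it $l$ times and let $l\to\infty$. Since $N_z$ is continuous on $L^2(\mu^n)$, the second bound follows.

(b) Let $m=n+d$. We have $up=E(u1_G|V)$, so the Hoeffding components of $up$ are those of $u1_G$ indexed by subsets of $[n]$. By symmetry, with $I$ as in (H),

$$[up]_r^2=\sum_{J\subset[m]}\binom{|J|}rE\big(1\{J\subset I\}\|(u_I1_G)_J\|^2\big),$$

where the expectation is over $I$.

At every sample point, $I\mapsto u_I1_G$ has degree at most $k$. This property is a finite set of linear relations among the values, so the $L^2$ valued map $I\mapsto(u_I1_G)_J$ has it too. Now use the Cauchy–Schwarz inequality, $P(J\subset I)\le(n/m)^{|J|}$, and (H) with $m^2/(nd)\le4\beta$:

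$$[up]_r^2\le(4\beta)^{c_0k}\|u1_G\|^2\sup_j\binom jr(n/m)^{j/2}.$$

The supremum is at most $(3\beta)^r\le(2\beta)^{2r}$, because $(m/n)^{j/2}\ge(1+\frac1{3\beta})^j\ge\binom jr(3\beta)^{-r}$. Taking square roots and summing over $r$ with weights $z^r/r!$ proves (b). ∎

For $x,\omega\in\mathcal Z^n$, let $(x_T,\omega_{T^c})$ be the vector with coordinates $x_i$ for $i\in T$ and $\omega_i$ otherwise. Define

$$\nabla_SF(x_S,\omega)=\sum_{T\subset S}(-1)^{|S\setminus T|}F(x_T,\omega_{T^c}),\qquad \mathcal TF(x,\omega)=\sum_{|S|\le k}\nabla_SF(x_S,\omega).$$

**Lemma 2.** *For $F\in L^2(\mu^n)$, the norm of $\mathcal TF$ in $L^2(\mu^{2n})$ satisfies*

$$\|\mathcal TF\|^2\le C^k\|F\|\max_{0\le r\le6k}[F]_r.$$

*Proof.* Let $w_j=\sum_{s\le k}\binom js$. Since $\nabla_SF_J=0$ unless $S\subset J$,

$$\mathcal TF=\sum_J\ \sum_{T\subset J,\,|T|\le k}c_{J,T}F_J(x_T,\omega_{J\setminus T}),\qquad|c_{J,T}|\le w_{|J|}.$$

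The summands are completely degenerate functions of distinct subsets of the $2n$ variables, so they are orthogonal. Hence

$$\|\mathcal TF\|^2\le\sum_Jw_{|J|}^3\|F_J\|^2\le\|F\|\Big(\sum_Jw_{|J|}^6\|F_J\|^2\Big)^{1/2}.$$

Counting 6-tuples of subsets of size at most $k$ according to their union gives $w_j^6\le2^{36k}\sum_{r\le6k}\binom jr$. The lemma follows. ∎

**The proof of Theorem 1(a).** Replacing $\phi_n$ by $(\phi_n-b)/t$, we may assume $b=0$ and $t=1$. Put $\pi=P(|u|>1)$ and $v^2=E(u^21\{|u|\le1\})$.

*Step 1: a symmetric good event.* Take $4n$ observations and let $\Lambda=(16/3)^{c_0k}$. Let $D$ be the event that $|u_I|>1$ for at most a fraction $(2\Lambda)^{-2}$ of the $n$-subsets $I$ of $[4n]$. This event is invariant under permutations of the $4n$ observations.

Write avg for the average over $I$. On $D$, the Cauchy–Schwarz inequality and (H) give

$$\operatorname{avg}u_I^2\le\operatorname{avg}u_I^21\{|u_I|\le1\}+\tfrac12\operatorname{avg}u_I^2.$$

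This use of hypercontractivity is standard; compare Dinur et al. (2017, Claim 4.3). By symmetry and Markov's inequality,

$$E(u^21_D)\le2v^2,\qquad P(D^c)\le4\Lambda^2\pi.\tag{5}$$

*Step 2: a chain of smoothed events.* Let $L=k+1$. Among the $3n$ observations outside $V$, choose disjoint blocks $W_1,\dots,W_L$, where $W_i$ has size $\lceil n2^{-i}\rceil$. The total size is at most $n+k+1\le3n$. For a universal constant $\alpha>0$, fixed in Step 3, set

$$\varepsilon_i=e^{-\alpha(1+k2^{-i})}\quad(i\le k),\qquad\kappa_i=\tfrac12\prod_{j=i}^k\varepsilon_j,\quad\tau_i=\tfrac12\prod_{j<i}\varepsilon_j\quad(i\le L).$$

All $\kappa_i$ and $\tau_i$ lie in $[\frac12e^{-2\alpha k},\frac12]$. Define

$$M_i=P(D|V,W_1,\dots,W_i),\qquad A_i=\{M_i\le\kappa_i\},\qquad G_i=\{P(A_i|V,W_i)>\tau_i\},$$

and put $p_i=P(G_i|V)$ and $q_i=1-p_i$. The event $G_i$ is invariant under permutations of $(V,W_i)$. Hence Lemma 1 applies to $p_i$ and $q_i$ with any $\beta\ge2^i$.

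With $N^2=8e^{2\alpha k}v^2$, we claim that

$$\|u1_{G_i^c}\|\le N\quad(i\le L),\qquad p_L\le\frac2{\tau_L}P(D^c|V),\qquad p_iq_{i+1}\le4\varepsilon_i\quad(i\le k).\tag{6}$$

On $G_i^c$ we have $P(D|V,W_i)=E(M_i|V,W_i)\ge\kappa_i/2$. Thus $E(u^21_{G_i^c})\le2\kappa_i^{-1}E(u^21_D)$, and (5) gives the first claim.

For the second claim, Markov's inequality gives $p_L\le P(A_L|V)/\tau_L$. Also $P(A_L|V)\le2P(D^c|V)$, because $1-M_L\ge1/2$ on $A_L$.

For the third claim, conditional independence gives $p_iq_{i+1}=P(G_i\cap G_{i+1}^c|V)$. Put

$$s=P(A_i|V,W_i),\qquad Y=P(A_{i+1}|V,W_i,W_{i+1}),\qquad Y'=P(A_i\setminus A_{i+1}|V,W_i,W_{i+1}).$$

Since $A_i$ does not involve $W_{i+1}$, we have $Y'\ge s-Y$. On $A_i$, the martingale property of $M_i$ gives

$$P(A_{i+1}^c|V,W_1,\dots,W_i)\le M_i/\kappa_{i+1}\le\varepsilon_i.$$

Hence $E(Y'|V,W_i)\le\varepsilon_is$. On $G_i\cap\{Y\le\tau_i/2\}$ we have $Y'\ge s/2>0$, so this event has probability at most $2\varepsilon_i$ given $V$. On $G_{i+1}^c$ we have $E(Y|V,W_{i+1})\le\tau_{i+1}=\varepsilon_i\tau_i$, so $G_{i+1}^c\cap\{Y>\tau_i/2\}$ also has probability at most $2\varepsilon_i$ given $V$. This proves (6).

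*Step 3: the cutoff.* We sharpen the $p_i$ by majority votes. For $i\le k$ let $l_i=4^i$ and

$$\chi_i=\sum_{a=l_i}^{2l_i-1}\binom{2l_i-1}ap_i^aq_i^{2l_i-1-a}.$$

Then $1-\chi_i$ is the same expression with $p_i$ and $q_i$ exchanged. Thus $0\le\chi_i\le(4p_i)^{l_i}$ and $0\le1-\chi_i\le(4q_i)^{l_i}$.

Fix a smooth $\zeta:\mathbb R\to[0,2]$ that equals $1/(1-x)$ on $[0,\frac14]$, vanishes outside $[-1,\frac12]$, and satisfies $\sup|\zeta^{(j)}|\le C^{j+1}(j!)^2$ for all $j$. The usual cutoff built from $e^{-1/x}$, multiplied by $1/(1-x)$, has these properties. Writing $\zeta(x)=\int\hat\zeta(\lambda)e^{\mathrm i\lambda x}d\lambda$ and integrating by parts $6k+2$ times, we get

$$\int|\hat\zeta(\lambda)|(1+|\lambda|)^{6k}d\lambda\le e^{Ck^2}.\tag{7}$$

Put $\chi_L=1-q_L\zeta(p_L)$ and

$$F=u\Big(1-\prod_{i=1}^L\chi_i\Big)=\sum_{i=1}^LF^{(i)},\qquad F^{(i)}=u(1-\chi_i)\prod_{j<i}\chi_j.$$

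Since $\chi_L=0$ when $p_L\le1/4$, the second claim in (6) shows that

$$F=u\quad\text{at every point where}\quad P(D^c|V)\le\eta:=\tau_L/8.\tag{8}$$

We now show that

$$\|\mathcal TF\|\le C^kN.\tag{9}$$

We begin with the smoothness of $F^{(i)}$. For $i\le k$, $F^{(i)}$ is a linear combination of functions $X$, each the product of $uq_i$ and at most $3\cdot4^i$ factors $p_j$ or $q_j$ with $j\le i$. The coefficients are nonnegative and sum to at most $16^{4^i}$. The same holds for $i=L$, with the additional factor $\zeta(p_L)$. By (6) and Lemma 1 with $\beta=2^i$, we have $\|X\|\le N$ and

$$N_z(X)\le N2^{(i+2)c_0k}\exp(4\cdot8^iz).$$

For $r\ge1$, the choice $z=r/(4\cdot8^i)$ gives

$$[X]_r\le N2^{(i+2)c_0k}(4e8^i)^r.$$

For $i=L$, the choice $z=1/(4\cdot8^L(1+|\lambda|))$ and the second bound in Lemma 1(a) give

$$[e^{\mathrm i\lambda p_L}X]_r\le e^2N2^{(L+2)c_0k}\,r!\,\big(4\cdot8^L(1+|\lambda|)\big)^r.$$

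Integrate this against $|\hat\zeta|$, using (7) and $k^2\le Lk$. Altogether,

$$\max_{0\le r\le6k}[F^{(i)}]_r\le N\exp\{C_1(ik+4^i)\},\qquad1\le i\le L,\tag{10}$$

where $C_1$ is universal and does not depend on $\alpha$.

Next we show that $F^{(i)}$ is small for $i\ge2$. Let $l=4^{i-1}$. For $2\le i\le k$, the third claim in (6) gives

$$(1-\chi_i)\chi_{i-1}\le(4q_i)^{4l}(4p_{i-1})^l\le q_i(4^6\varepsilon_{i-1})^l.$$

The resulting bound also holds for $i=L$. Indeed, $\zeta(p_L)\ne0$ forces $q_L\ge1/2$ and hence $p_k\le8\varepsilon_k$, so the left side is at most $2q_L(32\varepsilon_k)^l$. Since $\|uq_i\|\le N$ and $4^6\le e^9$,

$$\|F^{(i)}\|\le N\exp\{-(\alpha-9)4^{i-1}-\alpha k2^{i-1}\},\qquad2\le i\le L.\tag{11}$$

Choose $\alpha=4C_1+13$. As $2^{i-1}\ge i$, the product of the bounds (10) and (11) is at most $N^2e^{-4^i}$. Lemma 2 then gives $\|\mathcal TF^{(i)}\|^2\le C^kN^2e^{-4^i}$ for $i\ge2$. For $i=1$, Lemma 2 and (10) give $\|\mathcal TF^{(1)}\|\le C^kN$. Summing over $i$ proves (9).

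*Step 4: the modified kernel.* For $\omega\in\mathcal Z^n$ and $z\in\mathcal Z^k$ define

$$\psi^F_\omega(z)=\sum_{S\subset[n],\,|S|\le k}\ \operatorname*{avg}_{\iota}\ \nabla_SF\big((z_{\iota(i)})_{i\in S},\omega\big),$$

where the average is over all injections $\iota:S\to[k]$. This is a symmetric kernel. It is square integrable for almost every $\omega$, because $F\in L^2$. Its U-statistic at $x$ is the average of $\mathcal TF(\cdot,\omega)$ over all permutations of $x$. By Jensen's inequality and (9),

$$\int S_n^2(\psi_\omega^F,0)\,d\mu^n(\omega)\le\|\mathcal TF\|^2\le C^kv^2.\tag{12}$$

The same construction applied to $u$ returns the original kernel:

$$\psi^u_\omega=\phi_n\quad\text{everywhere, for every }\omega.\tag{13}$$

To see this, note that $\nabla_Su=0$ for $|S|>k$, while the sum of $\nabla_Su$ over all $S$ is $u(x)$. Hence $\mathcal Tu(x,\omega)=u(x)$, and the U-statistic of $\xi=\psi^u_\omega-\phi_n$ vanishes identically. Integrate it with respect to $\nu^n$, where $\nu=\sum_{i=1}^ks_i\delta_{z_i}$ is a probability measure. This gives $\int\xi\,d\nu^k=0$. The integral is a homogeneous polynomial in $(s_1,\dots,s_k)$ that vanishes on the simplex, so all its coefficients are zero. The coefficient of $s_1\cdots s_k$ is $k!\,\xi(z)$, which proves (13).

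*Step 5: the cover.* For a vector $y$ of length at most $4n$, let $p_0(y)$ be the probability of $D^c$ given that the first observations equal $y$. This function is symmetric in $y$. For $R\subset[n]$ with $|R|=r\le k$, and $z\in\mathcal Z^j$ with $0\le j\le k$, put

$$d_R(z;\omega)=\sum_{R'\subset R}\ \sum_{T\subset[j]}(-1)^{|R'|+j-|T|}p_0(\omega_{[n]\setminus R'},z_T).$$

Given $\omega_{[n]\setminus R}$, the indicator of $D^c$ is a symmetric function of the remaining $3n+r$ observations. The function $d_R$ is one of its Hoeffding components of order $r+j$. As in (4),

$$\iint d_R^2\,d\mu^j\,d\mu^n\le P(D^c)\binom{3n+r}{r+j}^{-1}\le P(D^c)\binom nr^{-1}\binom nj^{-1},$$

where we used $\binom nr\binom nj\le\binom{2n}{r+j}$.

For $0\le j\le k$ define the symmetric sets

$$B_j(\omega)=\Big\{z\in\mathcal Z^j:\max_{|R|\le k}|d_R(z;\omega)|>4^{-k}\eta\Big\}.$$

Here $\mathcal Z^0$ is a single point of measure one. Let $Q(\omega)=\sum_{j=0}^k\binom nj\mu^j(B_j(\omega))$. By Markov's inequality and (5),

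$$\int Q\,d\mu^n\le16^k\eta^{-2}(k+1)^2P(D^c)\le C^k\pi.\tag{14}$$

We claim that $\rho_n(\phi_n,\psi_\omega^F)\le Q(\omega)$. If $B_0(\omega)$ is nonempty, then $Q(\omega)\ge1$ and there is nothing to prove. Otherwise, let $z\in\mathcal Z^k$ have no subvector in any $B_j(\omega)$. For $|R|\le k$ and $T\subset[k]$, inclusion–exclusion gives

$$p_0(\omega_{[n]\setminus R},z_T)=\sum_{R'\subset R}\sum_{T'\subset T}(-1)^{|R'|}d_{R'}(z_{T'};\omega)\le\eta.$$

Every point at which $F$ is evaluated in $\psi^F_\omega(z)$ is a permutation of such a vector with $|R|=|T|$. By (8), $F=u$ at all these points. By (13), $\psi_\omega^F(z)=\phi_n(z)$. So the sets $B_j(\omega)$ form a cover, which proves the claim.

Finally, by Markov's inequality there is a set of $\omega$ of positive measure on which the integrands in (12) and (14) are both at most three times their integrals. Choose $\omega$ in this set with $\psi^F_\omega\in L^2$, and take $\psi=\psi^F_\omega$. ∎

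**The proof of Theorem 1(b).** The upper bound follows from (2) and (3). For the lower bound, insert the kernel from (a) in the definition of $\Psi_n$. ∎

**The proof of Theorem 1(c).** Let $\mu$ be uniform on $\mathcal Z=\{-1,1\}$ and let $u_n=(Z_1+\dots+Z_n)^k$. This is a linear combination of elementary symmetric polynomials of degree at most $k$, so it is a U-statistic of degree $k$.

Since $n\ge2k$, any nonempty $B_j$ has $\binom nj\mu^j(B_j)\ge(n/(2j))^j\ge1$. Hence $\rho_n(\phi_n,\psi)=1$ unless $\psi=\phi_n$. With $t^2=E(u_n^2)$ we get $\Psi_n(0,t)=1$.

Counting pairings of indices gives

$$E(u_n)\le(k-1)!!\,n^{k/2},\qquad t^2\ge(2k-1)!!\,n(n-1)\cdots(n-k+1)\ge\tfrac12(2k-1)!!\,n^k.$$

The ratio $(2k-1)!!/((k-1)!!)^2$ equals $3$ at $k=2$. When $k$ increases by two, it is multiplied by $(2k+1)(2k+3)/(k+1)^2\ge3$. Since $u_n\geq 0$,

$$E\min\{1,u_n^2/t^2\}\le E(u_n)/t\le\sqrt2\cdot3^{-k/4}.\qquad∎$$

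**The proof of Corollary 1.** For fixed $k$ and $n\ge2k$, (2) gives $S_n(\psi,b_n)\asymp r_n(\psi)$, with constants depending only on $k$. Sufficiency in both parts follows from

$$P(|u_n-b_n|>x)\le\rho_n(\phi_n,\psi_n)+x^{-2}S_n^2(\psi_n,b_n).$$

For necessity in (i), choose $M$ with $\limsup P(|u_n-b_n|>Ma_n)\le\eta C^{-k}$ and apply Theorem 1(a) with $t=Ma_n$. For necessity in (ii), Theorem 1(b) gives $\Psi_n(b_n,a_n)\to0$. ∎

**The proof of Proposition 1.** Write $h=h_n$ and $T=(n^3h^2)^{1/(3\gamma-1)}$, so that $T\to\infty$ and $a_n=T^{1-\gamma}$. Since $h\le1$,

$$n^2h\ge(n^3h^2)^{2/3}=T^{2\gamma-2/3}.\tag{15}$$

Hence $n^2ha_n^2\ge T^{4/3}\to\infty$, which is the last assertion.

*Upper bound.* Fix $M\ge1$ and obtain $\psi_n$ from $\phi_n$ by replacing $g_n$ with $g_n1\{|x_1|\le MT\}$. The change is covered by the set $B_3$ of triples in which some $|x_i|$ exceeds $MT$ and the other two regressors lie within $h$ of $x_i$. Thus

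$$\rho_n(\phi_n,\psi_n)\lesssim n^3h^2\int_{|x|>MT}f^3(x)\,dx\lesssim M^{1-3\gamma}.$$

Since the errors are centered, $\theta(\psi_n)=\sigma_1(\psi_n)=0$. Moreover,

$$|E(\psi_n|z_2,z_3)|\lesssim\frac{|\epsilon_2\epsilon_3|}{hf(x_2)}1\{|x_2-x_3|\le2h,\ |x_2|\le MT+1\}.$$

With constants depending on $M$, it follows that $\sigma_2^2(\psi_n)\lesssim T/h$. Also,

$$\sigma_3^2(\psi_n)\lesssim h^{-2}\int_{|x|\le MT}\frac{dx}{f(x)}\lesssim h^{-2}T^{1+\gamma}=n^3a_n^2.$$

By (15), $T/(n^2h)\le a_n^2$ for large $n$. As $M$ is arbitrary, Corollary 1(i) gives $u_n=O_p(a_n)$.

*Lower bound.* We use a set with small sections, as in Latała and Zinn (2000). Choose $c>0$ such that $P(\epsilon_1\ge c)>0$ and $\{K\ge c\}$ has positive Lebesgue measure. Let

$$B=\big\{T\le x_1\le2T,\ K((x_i-x_1)/h)\ge c\ \text{ for } i=2,3,\ \ \epsilon_1,\epsilon_2,\epsilon_3\ge c\big\}.$$

Then $\mu^3(B)\asymp h^2T^{1-3\gamma}=n^{-3}$. On $B$ all three terms of $\phi_n$ are nonnegative, and $\phi_n\gtrsim h^{-2}T^{2\gamma}=n^3a_n$.

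For large $n$ we have $(nhT^{-\gamma})^3=h/T\le1$. Hence every section of $B$ obtained by fixing $j\ge1$ arguments has measure $\lesssim(hT^{-\gamma})^{3-j}\le n^{j-3}$. Consequently, for every kernel $\psi$,

$$\mu^3(B\cap\{\phi_n\ne\psi\})\lesssim n^{-3}\rho_n(\phi_n,\psi).$$

Suppose $u_n-b_n=o_p(a_n)$ along a subsequence. The upper bound gives $b_n=O(a_n)$. Take the kernels $\psi_n$ from Corollary 1(ii). They satisfy $\theta(\psi_n)=O(a_n)$ and $n^{-3}\sigma_3^2(\psi_n)=o(a_n^2)$. For large $n$ they also agree with $\phi_n$ on at least half of $B$, so

$$n^{-3}\sigma_3^2(\psi_n)\gtrsim n^{-6}(n^3a_n)^2=a_n^2.$$

This is a contradiction. ∎
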